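# An Exact Condition for Continuity of the Solution Set under Perturbations of Convex Weak Vector Equilibrium Problems on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a weak vector equilibrium problem on a compact convex set in a locally convex space. The bifunction is continuous, cone-convex in its second variable, and zero on the diagonal; it need not be monotone or strictly convex. We give a condition on this problem alone that is necessary and sufficient for the solution mapping to be continuous under all admissible perturbations. These are continuous perturbations with compact convex feasible sets, quasiconvex scalarizations, and nonnegative diagonal values. The perturbed sets may lie in a larger space, although no enlargement is needed in an infinite-dimensional Banach space. For two criteria with pseudomonotone weighted sums, the condition says that no proper subcontinuum of the solution set joins the solution sets of the two criteria. In finite dimensions it is a stable homotopy obstruction. We also derive a simple order test and an application to vector optimization.

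## 1. Introduction

Vector equilibrium problems include vector variational inequalities and vector optimization problems. When the data depend on a parameter, upper semicontinuity of the solution mapping follows from compactness and continuity. Lower semicontinuity needs a further hypothesis, and the question is what that hypothesis should be.

Cheng and Zhu [1] obtained lower semicontinuity by writing the weak solution set as a union of solution sets of scalar problems. Gong [2] applied this method to strictly monotone equilibrium problems. The monotonicity assumption was relaxed by Peng, Yang, and Peng [3] and by Peng and Chang [4]. In 2015, Preechasilp and Wangkeeree [5] replaced it by monotonicity together with strict cone-convexity at the reference parameter. Wong [6] used monotonicity or degree conditions for vector variational inequalities. For linearly perturbed vector optimization problems on unbounded sets, Nghi, Kien, and Tuyen [7] assume a unique weak solution and an asymptotic condition. These are all sufficient conditions. Gap function criteria [8, 9] can also be necessary, but they involve the solution sets of the perturbed problems.

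In this paper we find the weakest hypothesis on the reference problem that gives continuity for the class of perturbations in Definition 2. We know of no earlier characterization of this kind for nonmonotone vector equilibrium problems.

Several ideas come from other fields. Essential fixed points go back to Fort [10], and their relation to the index to O'Neill [11]. Govindan and Wilson [12] used redundant strategies to turn an approximation of a best reply correspondence into a perturbation of a game. Our auxiliary variables play a similar role, and they also record the unknown multiplier. Franek and Krčál [13] reduced the robustness of zeros of equations to an extension problem, which is the model for Theorem 16.

Section 2 contains the setting and the tools. Section 3 proves the characterization, compares it with [5], and evaluates it for two criteria and in finite dimensions. Section 4 treats vector optimization.

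## 2. Preliminaries

Let $X$ and $Y\ne\{0\}$ be real Hausdorff locally convex spaces. Let $C\subset Y$ be a pointed closed convex cone, and fix $e\in\operatorname{int}C$. The set
$$B:=\{\xi\in Y^*:\ \xi\ge 0\text{ on }C,\ \xi(e)=1\}$$
is convex and weak\* compact. Since $|\xi|\le1$ on $(e-C)\cap(C-e)$, the pairing is jointly continuous on $B\times Y$. A vector $v$ lies in $C$ exactly when $\xi(v)\ge0$ for all $\xi\in B$, and in $\operatorname{int}C$ exactly when $\xi(v)>0$ for all $\xi\in B$. We write $\xi f$ for $\xi\circ f$.

Let $M$ be a topological space and $\mu_0\in M$. Given feasible sets $A(\mu)$ and vectors $f(x,y,\mu)\in Y$ for $x,y\in A(\mu)$, the parametric weak vector equilibrium problem has the solution set
$$S(\mu):=\{x\in A(\mu): f(x,y,\mu)\notin-\operatorname{int}C\ \ \forall y\in A(\mu)\}.$$

**Definition 1.** A set-valued mapping $G$ is *l.s.c.* at $\mu_0$ if every open set meeting $G(\mu_0)$ meets $G(\mu)$ for $\mu$ near $\mu_0$. It is *u.s.c.* there if every open set containing $G(\mu_0)$ contains $G(\mu)$ for $\mu$ near $\mu_0$. It is *continuous* if both hold.

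A map $\varphi$ is *$C$-convex* if $t\varphi(x)+(1-t)\varphi(y)-\varphi(tx+(1-t)y)\in C$ for $0<t<1$. It is *$C$-strictly convex* if this vector lies in $\operatorname{int}C$ whenever $x\ne y$. A bifunction $g$ is *monotone* if $g(x,y)+g(y,x)\in-C$, and *strictly monotone* if moreover the sum lies in $-\operatorname{int}C$ for $x\neq y$. A real bifunction $h$ is *pseudomonotone* if $h(y,x)\ge0$ implies $h(x,y)\le0$.

**Definition 2.** A *reference problem* $(K,g)$ consists of a nonempty compact convex set $K\subset X$ and a continuous map $g:K\times K\to Y$ such that $g(x,x)=0$ and $g(x,\cdot)$ is $C$-convex for every $x$. Its weak solution set is denoted by $\Sigma$.

An *admissible perturbation* of $(K,g)$ is a parametric problem, posed in $X$ or in a Hausdorff locally convex space $X'$ containing $X$ as a subspace, such that:

- (A1) $A$ has nonempty compact convex values, is continuous at $\mu_0$, and $A(\mu_0)=K$;
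- (A2) $f$ is continuous on $\{(x,y,\mu):x,y\in A(\mu)\}$ and $f(\cdot,\cdot,\mu_0)=g$;
- (A3) $f(x,x,\mu)\in C$, and $\xi f(x,\cdot,\mu)$ is quasiconvex, for all $\mu\in M$, $x\in A(\mu)$, and $\xi\in B$.

A point $z\in\Sigma$ is *essential* if, for every admissible perturbation, each neighborhood of $z$ meets $S(\mu)$ for all $\mu$ near $\mu_0$.

From now on $(K,g)$ is a reference problem. For $x\in K$, $\xi\in B$, and $\varepsilon>0$, put
$$\gamma(x,\xi):=-\min_{y\in K}\xi g(x,y),\qquad \Sigma_\xi:=\{x\in K:\gamma(x,\xi)=0\},$$
$$R_\varepsilon(x,\xi):=\{y\in K:\ \xi g(x,y)<-\gamma(x,\xi)+\varepsilon\}.$$
The function $\gamma$ is continuous and nonnegative. The mapping $R_\varepsilon$ has nonempty convex values and an open graph. Moreover,
$$x\in R_\varepsilon(x,\xi)\iff\gamma(x,\xi)<\varepsilon. \tag{1}$$

**Definition 3.** An *$\varepsilon$-reply* is a continuous map
$$\Phi=(\Phi_1,\Phi_2):K\times Q\times B\to K\times Q,\qquad \Phi_1(x,q,\xi)\in R_\varepsilon(x,\xi),$$
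where $Q$ is any nonempty compact convex subset of a Euclidean space. It has a *fixed point over* $U\subset K$ if $\Phi(x,q,\xi)=(x,q)$ for some $x\in U$, $q\in Q$, and $\xi\in B$.

*Remark 4.* No constraint is placed on $\Phi_2$. After multiplying $Q$ by an interval and conjugating by a homeomorphism, we may therefore take $Q$ to be the unit ball of some $\mathbb R^k$ with $k\ge1$.

We need three lemmas.

**Lemma 5.** *We have $\Sigma=\bigcup_{\xi\in B}\Sigma_\xi$. For each $\eta>0$, the mapping $R_\eta$ has a continuous selection.*

*Proof.* Clearly $\Sigma_\xi\subset\Sigma$. For $x\in\Sigma$, separating the convex set $g(x,K)+C$ from $-\operatorname{int}C$ gives $\xi\in B$ with $x\in\Sigma_\xi$. For the selection, cover $K\times B$ by finitely many open sets $\{(x,\xi):y_j\in R_\eta(x,\xi)\}$, and average the $y_j$ with a subordinate partition of unity. $\square$

**Lemma 6** (cf. [5, Theorem 15]). *Consider an admissible perturbation. If $\mu_\alpha\to\mu_0$ and $x_\alpha\in S(\mu_\alpha)$, then a subnet of $(x_\alpha)$ converges to a point of $\Sigma$. In particular, $S$ is u.s.c. at $\mu_0$.*

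*Proof.* By (A1), a subnet converges to some $x\in K$. Along a further subnet, a given $y\in K$ is the limit of points $y_\alpha\in A(\mu_\alpha)$. The complement of $-\operatorname{int}C$ is closed, so (A2) gives $g(x,y)\notin-\operatorname{int}C$. $\square$

**Lemma 7** (classical).

(i) (Fan–Browder [14].) *Let $A$ be a nonempty compact convex set in a Hausdorff topological vector space. If $P:A\rightrightarrows A$ has nonempty values and all sets $\{x:y\in P(x)\}$ are open, then $x\in\operatorname{conv}P(x)$ for some $x$.*

(ii) (Borsuk.) *Let two maps from a closed subset of a compact Hausdorff space into $\mathbb R^d\setminus\{0\}$ be homotopic. If one has a continuous zero-free extension to the whole space, so does the other.*

(iii) *Let $E_0,E_1$ be closed subsets of a compact Hausdorff space $H$. If no compact connected subset of $H$ meets both, then $H$ is a disjoint union of compact sets $H_0\supset E_0$ and $H_1\supset E_1$.*

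## 3. Main Results

We begin with the characterization.

**Theorem 8.** *Let $(K,g)$ be a reference problem. A point $z\in\Sigma$ is essential if and only if the following holds:*

> (R) *For every neighborhood $U$ of $z$ in $K$ there is $\varepsilon>0$ such that every $\varepsilon$-reply has a fixed point over $U$.*

*Consequently, $S$ is continuous at $\mu_0$ for every admissible perturbation if and only if every $z\in\Sigma$ satisfies* (R).

*If* (R) *fails, then $z$ is lost under a perturbation in which every $f(x,\cdot,\mu)$ is $C$-convex and $f(x,x,\mu)=0$. This perturbation can be posed in $X\times\ell^2$, and in $X$ itself when $X$ is an infinite-dimensional Banach space.*

*Proof.* The second assertion follows from the first and Lemma 6.

**Sufficiency.** Assume (R). Fix an admissible perturbation and a neighborhood $V$ of $z$ in $X'$. Choose a closed convex symmetric zero-neighborhood $N_0$ with $z+2N_0\subset V$. Let $\varepsilon$ be given by (R) for $U=K\cap(z+N_0)$.

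By (A1), (A2), and compactness of $K$, there is a convex symmetric zero-neighborhood $N\subset N_0$ with the following properties for all $\mu$ near $\mu_0$. First, $A(\mu)\subset K+N$ and $K\subset A(\mu)+N$. Second,
$$|\xi f(x',y',\mu)-\xi g(x,y)|<\varepsilon/3 \tag{2}$$
whenever $\xi\in B$, $x,y\in K$, $x',y'\in A(\mu)$, and $x'-x,\ y'-y\in N$.

Fix such a $\mu$ and suppose that $S(\mu)\cap V=\emptyset$. The continuous function
$$\nu(x',\xi):=\min_{y'\in A(\mu)}\xi f(x',y',\mu)$$
is then negative on $E\times B$, where $E=A(\mu)\cap(z+2N_0)$. By (2), $\nu(x',\xi)\le-\gamma(x,\xi)+\varepsilon/3$ when $x'-x\in N$.

By compactness there are finitely many pairs $(k_j,y_j)\in K\times A(\mu)$ with $y_j-k_j\in N$ such that:

- (a) every set $R_\varepsilon(x,\xi)$ contains some $k_j$;
- (b) for every $(x',\xi)\in E\times B$, some $j$ satisfies $\xi f(x',y_j,\mu)<\min\{0,\nu(x',\xi)+\varepsilon/3\}$.

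Let $Q$ be the simplex of probability vectors $q=(q_j)$. Put $\kappa q=\sum q_jk_j$ and $\iota q=\sum q_jy_j$, so that $\iota q-\kappa q\in N$. In $K\times Q\times B$ consider the closed set $Z=\{(x,q,\xi):x=\kappa q\in U\}$ and the open sets
$$W_j=\{(x,q,\xi):k_j\in R_\varepsilon(x,\xi)\}\setminus\{(x,q,\xi)\in Z:\xi f(\iota q,y_j,\mu)\ge0\}.$$
By (a), the $W_j$ cover the complement of $Z$. At a point of $Z$ we have $\iota q\in E$. The index $j$ given by (b) satisfies $\xi f(\iota q,y_j,\mu)<0$ and
$$\xi g(x,k_j)<\nu(\iota q,\xi)+2\varepsilon/3\le-\gamma(x,\xi)+\varepsilon .$$
So the $W_j$ also cover $Z$.

Let $\beta=(\beta_j)$ be a subordinate partition of unity, viewed as a map into $Q$. Then $(\kappa\beta,\beta)$ is an $\varepsilon$-reply, so it has a fixed point $(x,q,\xi)$ over $U$. This point lies in $Z$, and it lies in $W_j$ whenever $q_j>0$. Thus $\xi f(\iota q,y_j,\mu)<0$ for all such $j$. Quasiconvexity gives $\xi f(\iota q,\iota q,\mu)<0$, contrary to (A3).

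**Necessity.** Suppose that (R) fails for $U$, which we may take closed. Fix a convex symmetric zero-neighborhood $N$ in $Y$. By compactness, choose $\delta\in(0,1)$ such that
$$g(x,(1-\delta)y+\delta w)-g(x,y)-g(x,(1-\delta)x+\delta w)+ce\in\tfrac12N \tag{3}$$
for all $x,y,w\in K$ and $|c|\le\delta$. Put $\varepsilon=\delta^2/4$ and take an $\varepsilon$-reply $\Phi$ with no fixed point over $U$.

Let $L=K\times Q$, and regard $g$ as a bifunction on $L$ that ignores the $Q$-coordinates. For $w\in L$ and a continuous linear functional $\ell$ on the product space containing $L$, define
$$g_{w,\ell}(u,v)=g(u,(1-\delta)v+\delta w)-g(u,(1-\delta)u+\delta w)+\max\{-\delta,\ell(v-u)\}\,e .$$
This bifunction is continuous, $C$-convex in $v$, and zero on the diagonal.

*Step 1.* We claim that for every $u\in U\times Q$ and $\xi\in B$ there are $w$, $\ell$, and $t\in(0,1]$ with
$$\max_{v\in L}\ell(v-u)<\delta, \tag{4}$$
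$$\xi g_{w,\ell}\bigl(u,\,u+t(\Phi(u,\xi)-u)\bigr)<0. \tag{5}$$

Put $d=\Phi(u,\xi)-u\ne0$. The set $\{r:u+rd\in L\}$ is an interval $[-s,s']$ with $s\ge0$ and $s'\ge1$. On it, $\phi(r)=\xi g(u,u+rd)$ is convex and $\phi(0)=0$.

If $\phi(1)<0$, take $w=u$, $\ell=0$, and $t=1$.

If $\phi(1)\ge0$, the definition of an $\varepsilon$-reply gives $\phi(1)<\varepsilon$ and $\phi>-\varepsilon$. Take $w=u-sd$. Let $\sigma=2s$ if $s>0$, and $\sigma=1$ if $s=0$. Strictly separating $u-\sigma d$ from $L$ and normalizing, we get $\ell$ satisfying (4) and $\ell(d)=-\delta/\sigma$. For small $t>0$, the left side of (5) is
$$\phi(-\delta s+(1-\delta)t)-\phi(-\delta s)-t\delta/\sigma .$$
If $s=0$, this is at most $t(\varepsilon-\delta)<0$. If $s>0$, comparison with the secant of $\phi$ over $[-\delta s,0]$ bounds it by
$$t\Bigl(\frac{\varepsilon}{\delta s}-\frac{\delta}{2s}\Bigr)<0 .$$
This proves the claim.

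*Step 2.* Conditions (4) and (5) are open in $(u,\xi)$. Outside $U\times Q$ we can satisfy (4) with $\ell=0$. Hence $L\times B$ has a finite open cover $\{O_i\times P_i\}$, with data $(w_i,\ell_i,t_i)$, such that (4) holds on $O_i$, and (5) holds on $O_i\times P_i$ whenever $u\in U\times Q$.

We may take the $P_i$ to be basic weak\* open sets. Together they involve finitely many vectors $a_1,\dots,a_J\in Y$. Put
$$\pi(\xi)=(\xi(a_1),\dots,\xi(a_J)),\qquad T=\pi(B).$$
Then $T$ is compact and convex, and $P_i=\pi^{-1}(P_i')$ with $P_i'$ open in $T$. Let $(\beta_i)$ be a partition of unity on $L\times T$ subordinate to $\{O_i\times P_i'\}$.

The map $\theta(\tau)=|\tau|^2e-2\sum_j\tau_ja_j$ is $C$-convex, and
$$\xi\theta(\tau)=|\tau-\pi(\xi)|^2-|\pi(\xi)|^2. \tag{6}$$
For $\rho>0$ define
$$h((u,\tau),(v,\tau'))=\sum_i\beta_i(u,\tau)\,g_{w_i,\ell_i}(u,v)+\rho\,(\theta(\tau')-\theta(\tau)).$$
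Then $(L\times T,h)$ is a reference problem. By (3) and (4), for small $\rho$ we have
$$h((u,\tau),(v,\tau'))-g(u,v)\in N\quad\text{for all arguments.} \tag{7}$$

Suppose that this problem has a weak solution $(u,\tau)$ with $u\in U\times Q$. By Lemma 5, $\xi h((u,\tau),\cdot)\ge0$ for some $\xi\in B$. Taking $v=u$ and using (6), we get $\tau=\pi(\xi)$. Hence $(u,\xi)\in O_i\times P_i$ whenever $\beta_i(u,\tau)>0$.

Now take $\tau'=\tau$ and $v=u+t(\Phi(u,\xi)-u)$ with $t=\min_i t_i$. By (5) and convexity, $\xi g_{w_i,\ell_i}(u,v)<0$ for all these $i$. Thus $\xi h((u,\tau),(v,\tau))<0$, a contradiction. So no solution has its $K$-coordinate in $U$.

*Step 3.* Direct the pairs $\alpha=(j,N)$, $j\in\mathbb N$, by increasing $j$ and decreasing $N$. Let $M$ consist of these pairs, as isolated points, together with their limit $\mu_0$. For each $\alpha$, carry out the construction above, and identify $Q\times T$ with an affine copy $T_\alpha$ in the ball of radius $1/j$ about $0$ in $\ell^2$. Put
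$$A(\alpha)=K\times T_\alpha,\quad f(\cdot,\cdot,\alpha)=h,\qquad A(\mu_0)=K\times\{0\},\quad f(\cdot,\cdot,\mu_0)=g.$$
Conditions (A1) and (A3) are clear, and (A2) follows from (7). No $S(\alpha)$ meets $U\times\ell^2$, so $z$ is not essential.

Finally, let $X$ be an infinite-dimensional Banach space. The span of $K$ is $\sigma$-compact, so it has infinite codimension by Baire's theorem. Place $T_\alpha$ instead in the ball of radius $1/j$ of a finite-dimensional subspace of $X$ that meets this span only at $0$. Then $K+T_\alpha$ is affinely homeomorphic to $K\times T_\alpha$, and the same argument applies with $A(\alpha)=K+T_\alpha$. $\square$

One way to verify (R) is to let the weight depend on the point.

**Corollary 9.** *Let $z\in\Sigma$. Suppose that for each open neighborhood $U$ of $z$ in $K$ there is a continuous $\lambda:K\to B$ with $x\notin\Sigma_{\lambda(x)}$ for all $x\in K\setminus U$. Then $z$ is essential. In particular, this holds if $\Sigma_\xi=\{z\}$ for some $\xi$.*

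*Proof.* Choose $\varepsilon>0$ with $\gamma(x,\lambda(x))\ge\varepsilon$ on the compact set $K\setminus U$. For any $\varepsilon$-reply $\Phi$, the map $(x,q)\mapsto\Phi(x,q,\lambda(x))$ has a fixed point by Tychonoff's theorem. By (1), its first coordinate lies in $U$. $\square$

The next test uses only the order. Its proof extends the weak domination property of vector optimization to equilibrium problems. It does not use local convexity of $X$ or $Y$.

**Theorem 10.** *Let $z\in\Sigma$ satisfy*
$$g(x,z)\notin C\qquad\text{for all }x\in\Sigma\setminus\{z\}. \tag{8}$$
*Then $z$ is essential. If such points are dense in $\Sigma$, then $S$ is continuous at $\mu_0$ for every admissible perturbation.*

*Proof.* We first show that for each $\mu$ and each $z'\in A(\mu)$ there is $x\in S(\mu)$ with $f(x,z',\mu)\in C$.

Let $P(x)$ consist of all $y\in A(\mu)$ with $f(x,y,\mu)\in-\operatorname{int}C$, together with $z'$ if $f(x,z',\mu)\notin C$. The sets $\{x:y\in P(x)\}$ are open. If $f(x,z',\mu)\notin C$, choose $\xi\in B$ negative on this vector; otherwise choose any $\xi\in B$. Then $\xi f(x,\cdot,\mu)<0$ on $P(x)$, so $x\notin\operatorname{conv}P(x)$ by (A3). Lemma 7(i) gives a point with $P(x)=\emptyset$, as required.

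Suppose now that $\mu_\alpha\to\mu_0$ and that every $S(\mu_\alpha)$ misses an open set $V\ni z$. Along a subnet, choose $z_\alpha\in A(\mu_\alpha)$ with $z_\alpha\to z$, and then $x_\alpha\in S(\mu_\alpha)$ with $f(x_\alpha,z_\alpha,\mu_\alpha)\in C$. Lemma 6 yields $x\in\Sigma\setminus V$ with $g(x,z)\in C$, contrary to (8).

The last assertion follows from Lemma 6, since the essential points form a closed subset of $\Sigma$. $\square$

For comparison, we recall the statement made in [5].

**Theorem 11** (as stated in [5, Theorem 16]). *Let $A$ be continuous at $\mu_0$ with nonempty compact convex values, let $f$ be continuous, and let every $S(\mu)$ be nonempty. Suppose that every $f(x,\cdot,\mu)$ is $C$-convexlike, that is, $f(x,A(\mu),\mu)+C$ is convex. If $f(\cdot,\cdot,\mu_0)$ is monotone and $C$-strictly convex in its second variable, then $S$ is continuous at $\mu_0$.*

*Remark 12.* For a reference problem, monotonicity and strict convexity imply (8) at every $z\in\Sigma$. Indeed, let $x\ne z$ and $g(x,z)\in C$. Monotonicity gives $g(z,x)\in-C$. Strict convexity then gives $g(z,\frac{x+z}2)\in-\operatorname{int}C$, which is impossible. Strict monotonicity, used in [2, 4], gives $g(z,x)\in-\operatorname{int}C$ directly. For admissible perturbations, both sets of hypotheses are therefore special cases of Theorem 10. More generally, any condition on $(K,g)$ that ensures continuity for all admissible perturbations implies (R) at every solution.

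Theorem 10 can apply when monotonicity and strict convexity both fail.

*Example 13.* Let $K=[0,1]$, $C=\mathbb R^2_+$, and $g(x,y)=(y-x)(a_1(x),-a_2(x))$, where $a_1,a_2$ are positive continuous functions. Then $\Sigma=K$ and (8) holds everywhere. The bifunction is affine in $y$. It is monotone only when $a_1$ is nondecreasing and $a_2$ is nonincreasing.

We use (A3) where [5] uses convexlikeness. Some change of this kind is needed.

*Example 14.* Let $A(\mu)=M=[0,1]$, $\mu_0=0$, $C=\mathbb R^2_+$, and
$$f(x,y,\mu)=\bigl(y^2-x^2-\mu x,\ (y-1)^2-(x-1)^2-\mu x\bigr).$$
All the hypotheses of Theorem 11 hold, but $S(0)=[0,1]$ and $S(\mu)=\{0\}$ for $\mu>0$. The proof in [5] tacitly uses solvability of every scalarized perturbed problem. Conditions (A1)–(A3) guarantee this by Ky Fan's inequality. We do not treat the variant in which that solvability is simply assumed for convexlike data.

We next evaluate (R) for two criteria. Let $C=\mathbb R^2_+$ and $g=(g_0,g_1)$. Identify $B$ with $[0,1]$ through $g_t=(1-t)g_0+tg_1$. Call a compact connected subset of $\Sigma$ a *bridge* if it meets both $\Sigma_0$ and $\Sigma_1$. Part (i) below uses the separation argument familiar from Browder's continuation theorem [15].

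**Theorem 15.** *Let $(K,g)$ be a reference problem with $Y=\mathbb R^2$ and $C=\mathbb R^2_+$.*

(i) *A point $z\in\Sigma$ that lies on every bridge is essential.*

(ii) *Suppose that every $g_t$ is pseudomonotone, as is the case when $g$ is monotone. Then every essential point lies on every bridge. Hence $S$ is continuous at $\mu_0$ for all admissible perturbations if and only if no proper subset of $\Sigma$ is a bridge.*

*Proof.* (i) Let $U$ be an open neighborhood of $z$. The compact set $\Sigma\setminus U$ contains no bridge. By Lemma 7(iii), it splits into disjoint compact sets $H_0\supset\Sigma_0\setminus U$ and $H_1\supset\Sigma_1\setminus U$. Choose a continuous $\lambda:K\to[0,1]$ equal to $1$ on $H_0$ and to $0$ on $H_1$. A point $x\notin U$ with $x\in\Sigma_{\lambda(x)}$ would lie in both $H_0$ and $H_1$. So Corollary 9 applies.

(ii) Let $T$ be a bridge with $z\notin T$. Choose an open convex symmetric zero-neighborhood $N$ with $z\notin T+3N$. Given $\varepsilon>0$, choose $\eta\in(0,\varepsilon/4)$ with $(4\eta/\varepsilon)(K-K)\subset N$.

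The compact set $G=\{(y,t):y\in T\cap\Sigma_t\}$ projects onto $T$, and the fibers are intervals. Hence $G$ is connected. It meets both $t=0$ and $t=1$. By pseudomonotonicity, it lies in the relatively open set
$$O=\{(y,t)\in K\times[0,1]:\ y\in T+N,\ \max_{x\in K}g_t(x,y)<\eta\}.$$
Since $K\times[0,1]$ is locally path-connected, there is a path $q\mapsto(s(q),\tau(q))$ in $O$, defined on $Q=[0,1]$, with $\tau(0)=0$ and $\tau(1)=1$.

Let $b$ be a continuous selection of $R_\eta$. In $K\times Q\times[0,1]$, the closed set $\{t=\tau(q),\ \gamma(x,t)\le\varepsilon/4\}$ lies in the open set $\{s(q)\in R_\varepsilon(x,t)\}$. Choose a continuous $\chi$ with values in $[0,1]$, equal to $1$ on the first set and to $0$ outside the second. Define an $\varepsilon$-reply by
$$\Phi_1=\chi\, s(q)+(1-\chi)\,b(x,t),\qquad \Phi_2=\min\{1,\max\{0,\,q+t-\tau(q)\}\}.$$

At a fixed point we have $t=\tau(q)$. This includes the cases $q=0$ and $q=1$, because $\tau(0)=0$ and $\tau(1)=1$. If $\chi<1$ there, then $\gamma(x,t)>\varepsilon/4$, and convexity gives
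$$0=g_t(x,x)\le\chi\eta+(1-\chi)(\eta-\varepsilon/4).$$
So in every case $1-\chi\le4\eta/\varepsilon$. It follows that $x\in s(q)+N\subset T+2N$, and hence $x\notin z+N$. Since $\varepsilon$ was arbitrary, (R) fails at $z$. $\square$

In finite dimensions, (R) can be read from homotopy classes. Let $X=\mathbb R^n$, let $p$ be the metric projection onto $K$, and put
$$\omega(y,\xi)=|y-py|+\gamma(py,\xi).$$
For a closed ball $D$ of positive radius centered at $z$, and for $\eta>0$, put
$$P=\{(y,\xi)\in D\times B:\omega(y,\xi)\ge\eta\},\qquad v(y,\xi)=y-b(py,\xi),$$
where $b$ is a continuous selection of $R_\eta$. By (1),
$$\omega(y,\xi)\ge\eta\ \Longrightarrow\ y\notin R_\eta(py,\xi). \tag{9}$$
In particular, $v\ne0$ wherever $\omega\ge\eta$.

Call $(D,\eta)$ *trivial* if, for the unit ball $Q$ of some $\mathbb R^k$, the map $(y,\xi,q)\mapsto(v(y,\xi),q)$ on
$$(P\times Q)\cup(D\times B\times\partial Q)$$
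has a continuous zero-free extension to $D\times B\times Q$. This is the extension problem for $v|_P$ after $k$ suspensions. By (9) and Lemma 7(ii), its solvability does not depend on $b$.

**Theorem 16.** *Let $(K,g)$ be a reference problem with $X=\mathbb R^n$. A point $z\in\Sigma$ is essential if and only if, for every closed ball $D$ centered at $z$, some pair $(D,\eta)$ is not trivial.*

*Proof.* Suppose that (R) fails for $U$, and choose $D$ with $K\cap D\subset U$. Given $\eta$, take an $\eta$-reply $\Phi$ with no fixed point over $U$ and with $Q$ a unit ball. Then
$$V(y,\xi,q)=(y,q)-\Phi(py,q,\xi)$$
has no zero on $D\times B\times Q$. Consider $(1-r)V+r(v,q)$ for $0<r\le1$. On $P\times Q$ its first component is nonzero, by (9) and convexity of $R_\eta(py,\xi)$. For $|q|=1$, the inner product of its second component with $q$ is at least $r$. By Lemma 7(ii), $(D,\eta)$ is trivial.

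Conversely, suppose that $D$ has radius $3\rho$ and that all pairs $(D,\eta)$ are trivial. Fix $\varepsilon>0$. The mapping
$$R'(x,\xi)=\{w\in\mathbb R^n:\operatorname{dist}(w,R_{2\eta}(x,\xi))<3\eta\}$$
has convex values and an open graph. By uniform continuity, we can choose $\eta<\min\{\rho,1\}$ so that $K\cap R'(x,\xi)\subset R_\varepsilon(x,\xi)$ for all $(x,\xi)$.

Let $W$ be a zero-free extension for $(D,\eta)$, continued by $(v,q)$ for $1\le|q|\le2$. Choose a continuous $\psi:\mathbb R^n\to[0,1]$ equal to $1$ for $|y-z|\le2\rho$ and to $0$ for $|y-z|\ge3\rho$. Put
$$K'=\{y:\operatorname{dist}(y,K)\le2\eta\},\qquad W'=\psi W+(1-\psi)(v,q)\quad\text{on }K'\times B\times2Q.$$
Then $W'=(v,q)$ wherever $\omega\ge\eta$ or $|q|\ge1$. Hence
$$W'(y,\xi,q)=0\ \Longrightarrow\ |y-z|>2\rho\ \text{ and }\ \omega(y,\xi)<\eta. \tag{10}$$

Take $r_0\in(0,1]$ with $r_0\max|W'|\le\eta$. Let $r$ be a continuous function of $\omega$ with values in $[r_0,1]$, equal to $r_0$ for $\omega\le\eta$ and to $1$ for $\omega\ge2\eta$. Set $\Theta=(y,q)-rW'$. We check that $\Theta\in K'\times2Q$ and $\Theta_1\in R'(py,\xi)$, using that $py\in R_{2\eta}(py,\xi)$ when $\omega<2\eta$.

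- If $\omega\ge2\eta$, then $\Theta=(b(py,\xi),0)$.
- If $\eta\le\omega<2\eta$, then $|y-py|<2\eta$, and $\Theta$ lies on the segment from $(y,q)$ to $(b(py,\xi),0)$.
- If $\omega<\eta$, then $|\Theta_1-py|\le2\eta$. Also $\Theta_2=(1-r)q$ for $|q|\ge1$, while $|\Theta_2|\le1+\eta$ for $|q|<1$.

Choose a continuous $\chi:K\times K'\times2Q\times B\to[0,1]$ that equals $1$ where $x=py$ and vanishes where $\Theta_1\notin R'(x,\xi)$. Put
$$\widetilde\Theta=\chi\Theta+(1-\chi)(b(x,\xi),0),\qquad\Phi=(p\widetilde\Theta_1,\widetilde\Theta).$$
Then $\widetilde\Theta_1\in R'(x,\xi)$. Since $p$ is nonexpansive and fixes $K$, also $p\widetilde\Theta_1\in K\cap R'(x,\xi)$. Thus $\Phi$ is an $\varepsilon$-reply with auxiliary set $K'\times2Q$.

At a fixed point we have $x=py$, so $\chi=1$ and $W'=0$. By (10), $|x-z|>2\rho-\eta>\rho$. Therefore (R) fails. $\square$

Let $\pi^s_j$ denote the $j$th stable homotopy group of spheres.

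**Corollary 17.** *Let $X=\mathbb R^n$, $Y=\mathbb R^m$, $C=\mathbb R^m_+$, and $g(x,y)=(\langle F_i(x),y-x\rangle)_{i=1}^m$ with continuous $F_i$. Suppose that $z\in\operatorname{int}K$ is isolated in $\Sigma$. Suppose also that $z\in\Sigma_\xi$ for exactly one $\xi=\xi_0\in B$, and that $\xi_0$ has positive coordinates. Put $F(x,\xi)=\sum_i\xi_iF_i(x)$. Then $z$ is essential if and only if*
$$F/|F|:\ \mathbb S^{n+m-2}\to\mathbb S^{n-1},$$
*taken on a small sphere about $(z,\xi_0)$ in $K\times B$, is nonzero in $\pi^s_{m-1}$.*

*Proof.* Triviality passes to smaller balls, so it suffices to consider $D\subset\operatorname{int}K$ with $D\cap\Sigma=\{z\}$. On $D\times B$, both $F$ and $\omega=\gamma$ vanish only at $(z,\xi_0)$. On $P$ we have $\langle F,v\rangle>\gamma-\eta\ge0$. By a linear homotopy and Lemma 7(ii), we may replace $v$ by $F$ in the definition of triviality.

Let $E\subset D\times B$ be a compact convex neighborhood of $(z,\xi_0)$. On the relative boundary of $E\times Q$, the map $(F,q)$ represents the $k$-fold suspension of the map in the statement.

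For small $\eta$, the set $P$ contains the relative boundary of $D\times B$. If such a pair $(D,\eta)$ is trivial, then taking $E=D\times B$ shows that a suspension is null-homotopic.

Conversely, suppose that a suspension is null-homotopic. Given $\eta$, choose a small ball $E$ disjoint from $P$. Extend $(F,q)$ from the boundary of $E\times Q$ over $E\times Q$ without zeros, and keep $(F,q)$ elsewhere. Thus every $(D,\eta)$ is trivial. Now apply Theorem 16. $\square$

For $m=1$ this is the classical degree test. Since $\pi_4^s=\pi_5^s=\pi_{12}^s=0$ [16], a solution satisfying the hypotheses of Corollary 17 is never essential when $m$ is $5$, $6$, or $13$. With two criteria, both outcomes occur.

*Example 18.* Let $K$ be the unit ball of $\mathbb R^4=\mathbb C^2$, and let $H(a,b)=(2a\bar b,\,|a|^2-|b|^2)\in\mathbb R^3$. Put $F_1=(H,1)$ and $F_2=(H,-1)$. The only interior solution is $0$, with multiplier $(\frac12,\frac12)$. The map $F=(H(x),\xi_1-\xi_2)$ represents the suspension of the Hopf map, which generates $\pi_1^s=\mathbb Z/2$ [16]. Hence $0$ is essential. If $H$ is replaced by $(|x|^2,0,0)$, then $|F|$ is unchanged. But $F/|F|$ is no longer surjective, so $0$ is not essential.

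## 4. Vector Optimization Problem

Let $\varphi(x,\mu)\in Y$ be defined for $x\in A(\mu)$. With $f(x,y,\mu)=\varphi(y,\mu)-\varphi(x,\mu)$, the set $S(\mu)$ is the set $S^{\rm OP}(\mu)$ of weakly efficient solutions. A point $z\in A(\mu_0)$ is *strictly efficient* if $\varphi(z,\mu_0)-\varphi(x,\mu_0)\notin C$ for all $x\in A(\mu_0)\setminus\{z\}$. Theorems 10 and 15 give the following result.

**Theorem 19.** *Suppose that $A$ satisfies* (A1), *that $\varphi$ is continuous on the graph of $A$, that $\varphi(\cdot,\mu_0)$ is $C$-convex, and that $\xi\varphi(\cdot,\mu)$ is quasiconvex for all $\xi\in B$ and $\mu\in M$. Then $S^{\rm OP}$ is continuous at $\mu_0$ in each of the following cases:*

(i) *the strictly efficient points are dense in $S^{\rm OP}(\mu_0)$;*

(ii) *$Y=\mathbb R^2$, $C=\mathbb R^2_+$, and no proper compact connected subset of $S^{\rm OP}(\mu_0)$ contains a minimizer of each objective.*

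Conditions of type (i) are familiar from the theory of essential efficient solutions; see [17]. The next example shows that (ii) applies in further cases.

*Example 20.* Let the reference objective on $\mathbb R^3$ be $(x_2+2x_1,\ x_2-2x_1)$. Let $K$ be the convex hull of the arcs
$$\Gamma_\pm=\{(s,s^2,\pm1):0\le\pm s\le1\}.$$
The weighted objectives are $x_2-2cx_1$ with $|c|\le1$. For $c\ne0$ the unique minimizer is $(c,c^2,\operatorname{sign}c)$. For $c=0$ the minimizers form the segment $I=\{(0,0)\}\times[-1,1]$.

Thus $\Sigma=\Gamma_-\cup I\cup\Gamma_+$ is an arc whose endpoints are the unique minimizers of the two objectives, and (ii) holds. Both objectives are constant on $I$, so (i) fails. Moreover, no singleton $\Sigma_\xi$ lies near the midpoint of $I$, so the scalarization argument of [5] does not reach that point.

Now replace $K$ by the convex hull of $(0,0,-1)$ and $\Gamma=\{(s,s^2,1):|s|\le1\}$. The image of the feasible set is unchanged, and $\Sigma=\Gamma\cup I$. Here $\Gamma$ is a proper bridge. Subtracting $\mu x_3$ from both objectives gives $S^{\rm OP}(\mu)=\Gamma$ for $\mu>0$, so lower semicontinuity fails at $\mu_0=0$.

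## 5. Conclusions

For a reference problem as in Definition 2, condition (R) decides which weak solutions persist under all admissible perturbations. It is thus the exact replacement for the monotonicity and strict convexity assumed in [5]. It becomes a connectedness condition for two criteria with pseudomonotone weighted sums, and a stable extension problem in finite dimensions.

The sufficient conditions apply in particular to perturbations that stay in $X$. The necessity proof adds small auxiliary coordinates. When $X$ is finite-dimensional, we do not claim that (R) is necessary for stability under perturbations confined to $X$.
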